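\documentclass[11pt,leqno]{article}

\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\bs}{\boldsymbol}
\newcommand{\Ab}{\bs{A}}
\newcommand{\Cb}{\bs{C}}
\newcommand{\Gamb}{\bs{\Gamma}}
\newcommand{\Mb}{\bs{M}}
\newcommand{\tb}{\bs{t}}
\newcommand{\thb}{\bs{\theta}}
\newcommand{\Ub}{\bs{U}}
\newcommand{\Vb}{\bs{V}}
\newcommand{\Wb}{\bs{W}}
\newcommand{\xb}{\bs{x}}
\newcommand{\zb}{\bs{z}}
\newcommand{\Zb}{\bs{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{trace}

\begin{document}

\title{A Short Proof of the Limit Theorem for\\
Stochastic Search in Linear Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
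\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the main theorem of \cite{DSS} on least squares estimators with exchangeable random weights, under the original assumptions. Interchanging the weights of two observations hardly changes the weighted score, and this leads directly to a differential equation for its characteristic function. No central limit theorem has to be quoted.
\end{abstract}

\textbf{AMS subject classifications:} \ 60F05, 62G09, 62G20, 62J05.

%=======================
\section{Introduction}
%=======================

This note simplifies the analysis of a stochastic search method which \cite{DSS}, following an idea of \cite{BeranMillar}, proposed for linear regression. Their main result, Theorem~3.1, gives the joint limit law of the least squares estimator and finitely many randomly reweighted versions of it. It also shows that among a growing number of such versions, one lies within distance $o_p(n^{-1/2})$ of the true parameter. Section~\ref{sec:Model} describes the model. Section~\ref{sec:Search} states the theorem and explains which parts of the earlier arguments become unnecessary.

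Our proof combines two known devices. Deriving asymptotic normality from an approximate differential equation for the characteristic function is the variant of the method of \cite{Stein} due to \cite{Tikhomirov}. Transpositions are a standard tool for combinatorial central limit theorems, see \cite{HoChen} and \cite{Bolthausen}. The closest work in technique is that of \cite{Roos}, who uses both devices to obtain a Berry--Esseen bound for permutation statistics of a nonrandom matrix. In the regression problem the errors are independent and centered, and for this reason one transposition is enough. The complete argument is in section~\ref{sec:Proofs}.

%======================================================
\section{Linear regression with heteroscedastic errors}
\label{sec:Model}
%======================================================

Fix a dimension $q$. For each sample size $n \ge q$ the observations are
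$$
	Y_{nk} \ = \ \thb_n^\top \xb_{nk} + \eps_{nk} , \qquad 1 \le k \le n .
$$
Here $\thb_n \in \R^q$ is unknown, the vectors $\xb_{nk} \in \R^q$ are nonrandom, and $\eps_{n1},\ldots,\eps_{nn}$ are independent and centered with finite variances. Limits are taken as $n \to \infty$ if nothing else is said, and $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. The conditions of \cite{DSS} on the data are:
\begin{itemize}
\item[(D.1)] $n^{-1} \sum_{k=1}^n \xb_{nk}^{} \xb_{nk}^\top$ converges to a positive definite matrix $\Gamb$.
\item[(D.2)] $n^{-1} \sum_{k=1}^n \Var(\eps_{nk}) \, \xb_{nk}^{} \xb_{nk}^\top$ converges to a matrix $\Gamb_\eps$, which may be singular.
\item[(D.3)] $\Ex \sum_{k=1}^n L_{nk} \min(L_{nk},1) \to 0$, where $L_{nk} := n^{-1} (1 + \eps_{nk}^2) \|\xb_{nk}\|^2$.
\end{itemize}

%==========================
\section{Stochastic search}
\label{sec:Search}
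%==========================

\paragraph{Exchangeably weighted bootstrap.}
Consider a random vector $\Wb_n = (W_{nk})_{k=1}^n$ with nonnegative components and the following properties:
\begin{itemize}
\item[(W.1)] Its components are exchangeable and add up to $n$.
\item[(W.2)] $n^{-1} \sum_{k=1}^n (W_{nk} - 1)^2 \to_p c^2$ for some constant $c > 0$.
\item[(W.3)] $n^{-1} \sum_{k=1}^n W_{nk}^2 1\{W_{nk} \ge K\} \to_p 0$ as $n, K \to \infty$.
\end{itemize}
Take independent copies $\Wb_n^{(1)}, \Wb_n^{(2)}, \ldots$ of $\Wb_n$, independent of the errors, and put $\Wb_n^{(0)} := (1,\ldots,1)$. The candidates of the search are
$$
	\check{\thb}_n^{(b)} \ := \
	\Bigl( \sum_{k=1}^n W_{nk}^{(b)} \xb_{nk}^{} \xb_{nk}^\top \Bigr)^{-1}
	\sum_{k=1}^n W_{nk}^{(b)} Y_{nk}^{} \xb_{nk}^{} , \qquad b \ge 0 ,
$$
with a generalized inverse where necessary. Thus $b = 0$ gives ordinary least squares.

\paragraph{Asymptotics.}
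The result to be proved reads as follows.

\begin{Theorem}[\citealp{DSS}]
\label{thm:Main}
Assume (D.1--3) and (W.1--3), and let $\Zb^{(0)}, \Zb^{(1)}, \ldots$ be independent with law $\mathcal{N}_q(\bs{0}, \Gamb_\eps)$.

\noindent
\textbf{(a)} \ If $B \ge 1$ is fixed, then
$$
	n^{1/2} \bigl( \check{\thb}_n^{(b)} - \thb_n \bigr)_{b=0}^B
	\ \to_{\mathcal{L}} \
	\Bigl( \Gamb^{-1} \bigl( \Zb^{(0)} + 1\{b \ge 1\} \, c \Zb^{(b)} \bigr) \Bigr)_{b=0}^B .
$$
\textbf{(b)} \ If $B_n \to \infty$, then
$$
	\min_{1 \le b \le B_n} n^{1/2} \bigl\| \check{\thb}_n^{(b)} - \thb_n \bigr\| \ \to_p \ 0 .
$$
\end{Theorem}

\paragraph{Comparison with earlier proofs.}
The core of part~(a) is the asymptotic normality of a sum $S = \sum_k \Vb_k^\top \Ub_k$, where the $\Ub_k = n^{-1/2} \eps_{nk} \xb_{nk}$ are independent and the $\Vb_k$ are exchangeable vectors built from the weights.

\cite{DSS} condition on the weights and apply Lindeberg's theorem, as \cite{AGM} did for the bootstrap mean. They must then show that the conditional variance $\sum_k \Vb_k^\top \Var(\Ub_k) \Vb_k$ converges in probability. Chebyshev's inequality does not apply directly, because (W.1--3) give no uniform bound on fourth moments. Most of their proof is spent on this point. It establishes an inequality for randomly permuted sums (their Lemma~4.1) by truncating both weights and summands, conditions on the order statistics of the weights, and applies the inequality to three kinds of multipliers.

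The other established approach conditions on the data and imports a central limit theorem for rank statistics such as that of \cite{Hajek}. It is used by \cite{MasonNewton} and \cite{PW} for i.i.d.\ data, and by \cite{ChatterjeeBose} for estimating equations under fourth moment conditions on the weights. There the main work is done by the imported theorem. See also \cite{Pauly} for weighted resampling of martingale difference arrays.

The proof below needs neither central limit theorem, and it never studies the fluctuations of the conditional variance. In the derivative of $\Ex e^{\ii sS}$, the matrix $\Vb_k^{} \Vb_k^\top$ occurs only inside an expectation, multiplied by a bounded factor which a transposition of the weights hardly changes. So it may be replaced by any $\Vb_j^{} \Vb_j^\top$, and hence by the plain average $n^{-1} \sum_j \Vb_j^{} \Vb_j^\top$. This average involves neither the design nor the error variances, and its limit follows from (W.1--2).

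From the original proof we keep the reduction by Slutsky's lemma, the formula for the covariance of two weights, and the portmanteau step in part~(b). That step is completed there by a Weibull limit theorem for nearest neighbor distances. We use only the support of a Gaussian law, which covers singular $\Gamb_\eps$ at the same time.

%=================
\section{Proofs}
\label{sec:Proofs}
%=================

The sum $S$ is handled by the following lemma. For constant $\Vb_{nk}$ it reduces to Lindeberg's theorem, which is therefore proved along the way.

\begin{Lemma}
\label{lem:Swap}
For each $n$ let $\Ub_{n1},\ldots,\Ub_{nn}$ be independent, centered and square integrable random vectors in $\R^q$. Let $(\Vb_{n1},\ldots,\Vb_{nn})$ be an exchangeable tuple of random vectors in $\R^q$, independent of $(\Ub_{nk})_{k=1}^n$. Suppose that for fixed matrices $\Ab, \Cb$ and every $\delta > 0$,
\begin{gather}
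\label{eq:U}
	\sum_{k=1}^n \Var(\Ub_{nk}) \to \Ab , \qquad
	\Lambda_n(\delta) := \sum_{k=1}^n \Ex \|\Ub_{nk}\|^2 1\{\|\Ub_{nk}\| > \delta\} \to 0 , \\
\label{eq:V}
	\Ex \Bigl\| \frac{1}{n} \sum_{k=1}^n \Vb_{nk}^{} \Vb_{nk}^\top - \Cb \Bigr\| \to 0 ,
\end{gather}
and that the sequence $(\|\Vb_{n1}\|^2)_n$ is uniformly integrable. Then, with $\sigma^2 := \tr(\Ab\Cb)$,
$$
	\Ex \exp \Bigl( \ii \sum_{k=1}^n \Vb_{nk}^\top \Ub_{nk}^{} \Bigr) \ \to \ e^{-\sigma^2/2} .
$$
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:Swap}]
By uniform integrability, $m := \sup_n \Ex \|\Vb_{n1}\|^2$ is finite, and $\tau(K) := \sup_n \Ex \|\Vb_{n1}\|^2 1\{\|\Vb_{n1}\| > K\}$ tends to zero as $K \to \infty$. Dropping the index $n$, put
$$
	\xi_k := \Vb_k^\top \Ub_k^{} , \quad
	S := \sum_k \xi_k , \quad
	\varphi(s) := \Ex e^{\ii sS} , \quad
	\Mb_k(s) := \Ex \bigl( \Vb_k^{} \Vb_k^\top e^{\ii s(S - \xi_k)} \bigr) .
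$$
It suffices to show that
\begin{equation}
\label{eq:ODE}
	\varphi'(s) \ = \ - \sigma^2 s \, \varphi(s) + o(1)
	\quad\text{uniformly in } s \in [0,1] .
\end{equation}
Indeed, the derivative of $e^{\sigma^2 s^2/2} \varphi(s)$ then tends to zero uniformly on $[0,1]$, and $\varphi(0) = 1$ gives $\varphi(1) \to e^{-\sigma^2/2}$.

\smallskip\noindent
\emph{Expansion.} \
In $\varphi'(s) = \ii \sum_k \Ex \bigl( \xi_k e^{\ii s(S - \xi_k)} e^{\ii s \xi_k} \bigr)$ we expand the last factor, using $|e^{\ii y} - 1 - \ii y| \le 2 |y| \min(|y|,1)$. The vector $\Ub_k$ is centered and independent of $(\Vb_k, S - \xi_k)$, so
$$
	\Ex \bigl( \xi_k e^{\ii s(S - \xi_k)} \bigr) = 0
	\quad\text{and}\quad
	\Ex \bigl( \xi_k^2 e^{\ii s(S - \xi_k)} \bigr) = \tr \bigl( \Var(\Ub_k) \Mb_k(s) \bigr) .
$$
Hence, for $s \in [0,1]$,
\begin{equation}
\label{eq:Taylor}
	\Bigl| \varphi'(s) + s \sum_k \tr \bigl( \Var(\Ub_k) \Mb_k(s) \bigr) \Bigr|
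	\ \le \ 2 \sum_k \Ex \xi_k^2 \min(|\xi_k|,1) .
\end{equation}
For any $K > 0$ we have $\min(|\xi_k|,1) \le 1\{\|\Vb_k\| > K\} + K^{-1} + 1\{\|\Ub_k\| > K^{-2}\}$. By independence, the sum on the right of \eqref{eq:Taylor} is thus at most
$$
	\bigl( \tau(K) + m/K \bigr) \sum_k \Ex \|\Ub_k\|^2 + m \Lambda_n(K^{-2}) .
$$
Since $\sum_k \Ex \|\Ub_k\|^2 \to \tr(\Ab)$, letting $n \to \infty$ and then $K \to \infty$ shows that the right side of \eqref{eq:Taylor} tends to zero.

\smallskip\noindent
\emph{Transposition.} \
Interchanging $\Vb_j$ and $\Vb_k$, with all $\Ub_\ell$ left in place, preserves the joint law of all vectors. It turns $S - \xi_k$ into $S + D_{jk}$, where $D_{jk} := \Vb_k^\top \Ub_j^{} - \xi_j - \xi_k$; this is also true for $j = k$. Therefore
\begin{equation}
\label{eq:Swap}
	\Mb_k(s) \ = \ \Ex \bigl( \Vb_j^{} \Vb_j^\top e^{\ii s (S + D_{jk})} \bigr)
	\quad\text{for all } j, k .
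\end{equation}
The perturbation is small: as $\Ex \|\Ub_\ell\|^2 \le \delta^2 + \Lambda_n(\delta)$ for every $\delta > 0$,
$$
	d_n \ := \ \max_{j,k} \Ex |D_{jk}| \ \le \ 3 m^{1/2} \max_\ell \Ex \|\Ub_\ell\| \ \to \ 0 .
$$
Deleting $D_{jk}$ changes the right side of \eqref{eq:Swap} in norm by at most $\Ex \|\Vb_j\|^2 \min(|D_{jk}|,2) \le K^2 d_n + 2\tau(K)$. Averaging over $j$ now yields
$$
	\bigl\| \Mb_k(s) - \varphi(s) \Cb \bigr\|
	\ \le \ K^2 d_n + 2 \tau(K)
		+ \Ex \Bigl\| \frac{1}{n} \sum_j \Vb_j^{} \Vb_j^\top - \Cb \Bigr\| .
$$
Again let $n \to \infty$ and then $K \to \infty$. We obtain $\Mb_k(s) = \varphi(s) \Cb + o(1)$, uniformly in $k$ and $s \in [0,1]$. Inserting this into \eqref{eq:Taylor} proves \eqref{eq:ODE}, because $\sum_k \Var(\Ub_k) \to \Ab$ and $\sum_k \|\Var(\Ub_k)\| \le \sum_k \Ex \|\Ub_k\|^2 = O(1)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Main}]
For part~(a), let $n \ge 2$, $\kappa := c^2 + 1$ and
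$$
	Q_n^{ab} \ := \ \frac{1}{n} \sum_k (W_{nk}^{(a)} - 1)(W_{nk}^{(b)} - 1) ,
	\qquad 1 \le a, b \le B .
$$

\noindent
\emph{The weights.} \
We may assume that $Q_n^{bb} \le \kappa$ always. Otherwise replace $\Wb_n^{(b)}$ by $(1,\ldots,1)$ on the event $\{Q_n^{bb} > \kappa\}$. This event depends only on $\Wb_n^{(b)}$, is invariant under permutations, and has probability tending to zero. So the replacement affects neither the hypotheses nor assertion~(a).

The averages in (W.2) and (W.3) are now bounded by $\kappa + 1$, so they converge in $L^1$. By exchangeability, the one in (W.3) has mean $\Ex W_{n1}^2 1\{W_{n1} \ge K\}$. Since also $W_{n1} \le n$, the sequence $(W_{n1}^2)_n$ is uniformly integrable.

By (W.1), each weight has mean $1$ and variance $v := \Ex Q_n^{11} \le \kappa$, and two different weights have covariance $-v/(n-1)$. Thus, for real numbers $\alpha_1,\ldots,\alpha_n$,
\begin{equation}
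\label{eq:Var}
	\Ex \Bigl( \sum_k \alpha_k (W_{nk} - 1) \Bigr)^2
	\ = \ \frac{v}{n-1} \Bigl( n \sum_k \alpha_k^2 - \Bigl( \sum_k \alpha_k \Bigr)^2 \Bigr)
	\ \le \ 2 \kappa \sum_k \alpha_k^2 .
\end{equation}
For $a \ne b$, independence allows us to apply this to $\Wb_n^{(b)}$ with $\alpha_k = (W_{nk}^{(a)} - 1)/n$, which gives $\Ex (Q_n^{ab})^2 \le 2\kappa^2/n$. Altogether, $Q_n^{ab} \to c^2 1\{a = b\}$ in $L^1$.

\smallskip\noindent
\emph{The scores.} \
Put $\Ub_{nk} := n^{-1/2} \eps_{nk} \xb_{nk}$ and $\Zb_{n,b} := \sum_k W_{nk}^{(b)} \Ub_{nk}$. Conditions (D.2--3) give \eqref{eq:U} with $\Ab = \Gamb_\eps$, since $\|\Ub_{nk}\|^2 1\{\|\Ub_{nk}\| > \delta\} \le L_{nk} \min(L_{nk},1) / \min(\delta^2,1)$. For fixed $\tb_0,\ldots,\tb_B \in \R^q$ with sum $\tb$,
$$
	\sum_{b=0}^B \tb_b^\top \Zb_{n,b}^{} \ = \ \sum_k \Vb_{nk}^\top \Ub_{nk}^{}
	\quad\text{with}\quad
	\Vb_{nk} \ := \ \tb + \sum_{b=1}^B (W_{nk}^{(b)} - 1) \tb_b .
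$$
The $\Vb_{nk}$ are exchangeable, because the weight vectors are independent and each is exchangeable. The sequence $(\|\Vb_{n1}\|^2)_n$ is uniformly integrable, being bounded by a constant times $\sum_{b=0}^B (W_{n1}^{(b)})^2$. Finally, as $\sum_k (W_{nk}^{(b)} - 1) = 0$,
$$
	\frac{1}{n} \sum_k \Vb_{nk}^{} \Vb_{nk}^\top
	\ = \ \tb \tb^\top + \sum_{a,b=1}^B Q_n^{ab} \, \tb_a^{} \tb_b^\top
	\ \to \ \tb \tb^\top + c^2 \sum_{b=1}^B \tb_b^{} \tb_b^\top
	\quad\text{in } L^1 ,
$$
which is \eqref{eq:V}. So Lemma~\ref{lem:Swap} applies with $\sigma^2 = \tb^\top \Gamb_\eps \tb + c^2 \sum_{b=1}^B \tb_b^\top \Gamb_\eps \tb_b^{}$. This is the variance of the centered Gaussian variable $\sum_{b=0}^B \tb_b^\top (\Zb^{(0)} + 1\{b \ge 1\} c \Zb^{(b)})$. By L\'evy's continuity theorem,
\begin{equation}
\label{eq:Scores}
	(\Zb_{n,b})_{b=0}^B \ \to_{\mathcal{L}} \
	\bigl( \Zb^{(0)} + 1\{b \ge 1\} \, c \Zb^{(b)} \bigr)_{b=0}^B .
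\end{equation}

\noindent
\emph{The estimators.} \
Put $\Gamb_{n,b} := n^{-1} \sum_k W_{nk}^{(b)} \xb_{nk}^{} \xb_{nk}^\top$. The nonrandom numbers $\ell_{nk} := \|\xb_{nk}\|^2/n \le L_{nk}$ satisfy $\sum_k \ell_{nk} \min(\ell_{nk},1) \to 0$ by (D.3). So they are eventually all below $1$, and $\sum_k \ell_{nk}^2 \to 0$. Applying \eqref{eq:Var} to each matrix entry gives
$$
	\Ex \|\Gamb_{n,b} - \Gamb_{n,0}\|^2 \ \le \ 2\kappa \sum_k \ell_{nk}^2 \ \to \ 0 ,
$$
whence $\Gamb_{n,b} \to_p \Gamb$ by (D.1). With probability tending to one, $\Gamb_{n,0},\ldots,\Gamb_{n,B}$ are therefore invertible, and then $n^{1/2} (\check{\thb}_n^{(b)} - \thb_n) = \Gamb_{n,b}^{-1} \Zb_{n,b}^{}$. Part~(a) follows from \eqref{eq:Scores} and Slutsky's lemma.

\smallskip
For part~(b), return to the original weights, fix $\delta > 0$ and put
$$
	p(\zb) \ := \ \Prob \bigl( \|\Gamb^{-1}(\zb + c \Zb^{(1)})\| < \delta \bigr) .
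$$
The support of $\mathcal{N}_q(\bs{0},\Gamb_\eps)$ is a linear subspace, so it contains $-\zb/c$ whenever it contains $\zb$. Hence $p(\Zb^{(0)}) > 0$ almost surely. For every fixed $B$ we have $B_n \ge B$ eventually, so part~(a) and the portmanteau theorem give
$$
	\limsup_{n \to \infty} \,
	\Prob \Bigl( \min_{1 \le b \le B_n} n^{1/2} \bigl\| \check{\thb}_n^{(b)} - \thb_n \bigr\|
		\ge \delta \Bigr)
	\ \le \ \Ex \Bigl[ \bigl( 1 - p(\Zb^{(0)}) \bigr)^B \Bigr] .
$$
By dominated convergence, this bound vanishes as $B \to \infty$.
\end{proof}

\end{document}
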